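\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bC}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sample and query access dominates quantum state inputs\\
in label-invariant tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For some learning tasks, sample and query (SQ) access to a vector
$x\in\bC^d$ is exponentially more useful than copies of the state $\ket{x}$.
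For others, the copies are exponentially more useful. We prove that the second
possibility disappears whenever the task does not depend on how the coordinates
of $x$ are labeled. Every such task that can be solved by a collective
measurement on $k$ copies can be solved classically with $\cO(k)$ SQ accesses,
so the copies do not save even a logarithmic factor. More precisely,
$\Theta(\min\{d,k/\epsilon^2\})$ accesses are necessary and sufficient to
predict, to error $\epsilon$, an arbitrary measurement on $k$ copies of a
randomly relabeled state. There is no assumption on the amplitudes or on the
relation between $k$ and $d$, and the result extends to data matrices accessed
by rows. The main tool is a dimension-free inequality showing that randomly
permuting the factors of a product state dephases all of them at once, provided
that their average is nearly pure.
\end{abstract}

\maketitle

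\section{Introduction}

A dequantized algorithm replaces copies of a state $\ket{x}=\sum_i x_i\ket{i}$
by sample and query (SQ) access to the vector $x\in\bC^d$~\cite{tang,chia}.
Cotler, Huang, and McClean~\cite{chm} showed that this replacement can favor the
classical side enormously. In their real vector search problem, a learner must
pick out one random real vector from among a few random complex ones. This takes
$\cO(1)$ SQ accesses but $\Omega(\sqrt d)$ copies. They accordingly proposed
classical oracles that can be simulated from copies, and a related access model
is developed in~\cite{murca}.

Their result does not make SQ access the stronger resource in general.
Forrelation takes $\cO(1)$ copies but $\widetilde\Omega(\sqrt d)$ classical
queries~\cite{forr}, and sampling does not help because its amplitudes all have
the same magnitude. Caro, Naik, and Slote~\cite{cns} likewise find that quantum
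data and classical queries are incomparable for property testing. However, the
two examples differ in one respect. Forrelation depends on which amplitude sits
at which coordinate, whereas being real does not. Inner products, norms, and all
statistics of an unordered data set are also indifferent to the labeling. We ask
whether the ordering found in~\cite{chm} holds throughout this class. Is there a
label-invariant task for which copies of $\ket{x}$ beat SQ access by any growing
factor at all?

We show that there is none. For every label-invariant task, $k$ copies can be
replaced by $\cO(k)$ SQ accesses. We also determine the cost of the underlying
simulation, up to a constant factor, as a function of the number of copies, the
dimension, and the error. Our bounds count accesses to the input, and they place
no limit on the computation done by either side.

The closest earlier work concerns quantum queries to a string. Aaronson and
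Ambainis~\cite{structure} showed that symmetry in positions and symbols limits
quantum speedups to a polynomial. Chailloux~\cite{chailloux} obtained a cubic
bound from symmetry in the positions alone, and Huang, Li, Ye, and
Zheng~\cite{hlyz} recently obtained the optimal quadratic bound. Other groups are
treated in~\cite{bendavid,amidi}. When all amplitudes have equal magnitude, a
copy costs $\cO(1)$ quantum queries, so~\cite{hlyz} replaces $k$ copies by
$\cO(k^2)$ classical queries in decision problems. Grover
search~\cite{grover} prevents a general simulation of quantum queries from doing
better. We obtain a linear bound, and we obtain it for arbitrary amplitudes. A
constant-factor comparison was known for the specific tasks of PAC and agnostic
learning from quantum examples~\cite{adw}.

Like the works on query complexity, we begin by relabeling the input at random.
The resulting mixed state has been analyzed for subset states with
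$k\ll\sqrt d$~\cite{gb,jmw}. To handle all vectors and all $k$, we regard each
coordinate as a separate quantum system and prove that shuffling these systems
dephases them. This inequality is similar in spirit to the dimension-free bounds
of Han and Niles-Weed for classical permutation mixtures~\cite{hnw}, although
its statement and proof are different.

After fixing definitions, we examine a toy problem on which copies keep pace with
SQ access. It supplies our lower bound. We next prove the dephasing inequality
and use it to build the simulation. We end with comments on quantum examples and
a discussion of the hypotheses.

\section{A brief review on SQ access and label invariance}

It is convenient to treat vectors and data matrices together. Let
$X\in\bC^{d\times D}$ have rows $X_1,\dots,X_d$ with $\sum_i\norm{X_i}^2=1$, and
let $\ket{X}=\sum_{i,j}X_{ij}\ket{i}\ket{j}$.

\begin{definition}[SQ access by rows]
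An access to $X$ is one of the following two operations.
\begin{enumerate}
\item $\mathrm{Sample}$ returns $i\in[d]$ with probability $\norm{X_i}^2$.
\item $\mathrm{Query}(i)$ returns the row $X_i$.
\end{enumerate}
\end{definition}

For $D=1$ this is the usual SQ access to a unit vector. The usual definition also
reveals the norm, so normalization loses no generality. We treat query answers
and arithmetic as exact.

\begin{definition}[Label-invariant problem]
Fix a constant $C$. A problem specifies a set of allowed inputs
$(x_1,\dots,x_C)$, each a tuple of unit vectors in $\bC^d$, and a set of correct
classical answers for each input. It is label-invariant if applying one
permutation to the coordinates of all $C$ vectors takes an allowed input to an
allowed input with the same correct answers. For an average-case problem, the
input distribution must be invariant as well.
\end{definition}

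Real vector search is label-invariant, with the index of the real vector as the
answer. An algorithm for a label-invariant problem keeps its guarantee when the
input is randomly relabeled. The object to be simulated is therefore
\begin{equation}
\tau_k(X)=\E_{\pi\in S_d}\,\proj{\pi X}^{\otimes k},
\end{equation}
where $\pi$ permutes the rows. The same $\pi$ acts on all $k$ copies.

We write $\Delta(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$ for trace distance,
$\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}$ for the Euclidean or
operator norm.

\section{Copies match SQ access for a toy problem}

We first consider a counting variant of the minus sign search problem
of~\cite{chm}.

\begin{definition}[Minus sign counting problem]
Let $h=\lfloor d/4\rfloor$, and let $t$ be an integer with
$\sqrt d\le t\le d/8$. A vector $x$ has entries $\pm1/\sqrt d$, of which either
$h$ or $h+t$ are negative. Decide which is the case.
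\end{definition}

\begin{proposition}\label{prop:toy}
Solving the minus sign counting problem with probability $2/3$ requires
$\Omega(d^2/t^2)$ SQ accesses. On the other hand, there is a
permutation-invariant test on $k$ copies whose acceptance probabilities in the
two cases differ by at least $c_0\min\{1,\sqrt k\,t/d\}$, where $c_0>0$ is an
absolute constant.
\end{proposition}

\begin{proof}
Place the minus signs uniformly at random. Samples are uniform and carry no
information. Suppose that the algorithm makes $q\le d/16$ distinct queries. Given
any history, the probabilities that the next entry is negative in the two cases
lie in $[1/8,1/2]$ and differ by at most $2t/d$. By the chain rule, the relative
entropy between the two transcripts is at most $40qt^2/d^2$. Pinsker's inequality
gives $q=\Omega(d^2/t^2)$. The same bound holds if $q>d/16$, since $t^2\ge d$.

For the quantum test, project each copy onto the uniform superposition. This
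succeeds with probability $p=(1-2h/d)^2$ or $p'=(1-2(h+t)/d)^2$, and
$p-p'\ge t/d$. Now use the standard fact that $k$ independent Bernoulli trials
with parameter $p$ are at total variation distance at least
$c_0\min\{1,\sqrt k\,|p-p'|\}$ from $k$ trials with parameter $p'$ (see, for
instance,~\cite{kont}).
\end{proof}

Thus $\cO(d^2/t^2)$ copies solve a problem that needs $\Omega(d^2/t^2)$ SQ
accesses, and no general simulation can be sublinear in $k$. The example also
shows that coherence between coordinates survives relabeling. A simulation cannot
simply treat the copies as samples.

\section{Dephasing by a random permutation}

For states $\rho_1,\dots,\rho_n$ on a common separable Hilbert space, define
\begin{equation}
\Sym(\rho_i)=\E_{\pi\in S_n}\ \rho_{\pi(1)}\otimes\cdots\otimes\rho_{\pi(n)}.
\end{equation}
Given a unit vector $v$, put $P=\proj v$, $Q=I-P$, and $Z=P-Q$. Dephasing about
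$v$ with strength $\kappa\in[0,1]$ is the channel
\begin{equation}\label{eq:deph}
\cD^v_\kappa(\rho)=(1-\kappa)\rho+\kappa(P\rho P+Q\rho Q)
=\Big(1-\frac\kappa2\Big)\rho+\frac\kappa2 Z\rho Z .
\end{equation}

\begin{lemma}[Dephasing inequality]\label{lem:deph}
Let $R=\sum_{i=1}^n\rho_i$, $m=\tr(QR)$, and $w=\norm{QRv}$. If $m\le n/8$, then
\begin{equation}
\Delta\big(\Sym(\rho_i),\,\Sym(\cD^v_\kappa\rho_i)\big)
\le14\sqrt{\kappa\,(w^2+m)/n}.
\end{equation}
\end{lemma}

In particular, suppose that $v$ is an eigenvector of the average state $R/n$ with
eigenvalue $1-\delta$. Then completely dephasing all $n$ factors costs at most
$14\sqrt\delta$, however large $n$ is.

\begin{proof}
Let $\sigma=\Sym(\rho_i)$ and $A=\sqrt\sigma$. Both commute with every swap
$F_{jl}$ of two factors. For $S\subseteq[n]$, let $\Pi_S$ act as $Q$ on the
factors in $S$ and as $P$ on the others. Define a random pair of sets by
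\begin{equation}
\Pr[(S,T)]=\norm{\Pi_SA\Pi_T}_F^2 .
\end{equation}
This law is symmetric in $S$ and $T$, and its marginal is $\tr(\Pi_S\sigma)$.
Hence $|S|$ is distributed as a sum of independent Bernoulli variables with means
$\tr(Q\rho_i)$. It has mean $m$ and variance at most $m$. Our main task is to
bound $\E|S\setminus T|$.

Choose an orthonormal basis $\{\ket b\}$ of $v^\perp$. For $U\subseteq[n]$, set
$J^U_b=\sum_{j\in U}(|v\rangle\langle b|)_j$ and
$\mathsf N_U=\sum_{j\in U}Q_j$. Expanding the product gives
\begin{equation}\label{eq:gamma}
\Gamma_U:=\sum_b (J_b^U)^\dagger J_b^U
=\mathsf N_U+\sum_{\substack{j,l\in U\\ j<l}}(Q_jP_l+P_jQ_l)F_{jl}
\ \le\ \mathsf N_U\,(|U|-\mathsf N_U+1).
\end{equation}
The inequality holds because $F_{jl}\le I$ commutes with the projector that
multiplies it. The two sides agree on vectors fixed by all swaps within $U$.
Also, $\Gamma_{[n]}$ is permutation invariant, so we may evaluate it in the
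product state:
\begin{equation}\label{eq:gammamean}
\tr(\sigma\Gamma_{[n]})=m+\sum_{j\ne l}\langle Q\rho_jv,\,Q\rho_lv\rangle
\le m+w^2 .
\end{equation}

Fix $T$. For $j,l\notin T$ we have $F_{jl}A\Pi_T=AF_{jl}\Pi_T=A\Pi_T$. Thus
\eqref{eq:gamma} is an equality on the range of $A\Pi_T$ when $U=T^c$. Since
$J^{T^c}_b=J^{[n]}_b-J^T_b$, we also have
$\Gamma_{T^c}\le2\Gamma_{[n]}+2\Gamma_T$. Apply $\tr(\Pi_TA\,\cdot\,A\Pi_T)$ to
this inequality, bound $\Gamma_T$ by \eqref{eq:gamma}, and sum over $T$. With
\eqref{eq:gammamean}, the result is
\begin{equation}
\E\big[|S\setminus T|\,(n-|S\cup T|+1)\big]
\le2(m+w^2)+2\E\big[|S\cap T|\,(|T\setminus S|+1)\big].
\end{equation}
By symmetry, we may replace $|T\setminus S|$ on the right by $|S\setminus T|$.
Using $\E|S\cap T|\le m$, we obtain
\begin{equation}\label{eq:absorb}
\E\big[|S\setminus T|\,(n-|S\cup T|-2|S\cap T|)\big]\le2w^2+4m .
\end{equation}
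Let $\xi=|S|+|T|-2m$, so that $\E\xi^2\le4m$. Since $m\le n/8$ and
$\frac32\xi\le\frac n8+\frac{9\xi^2}{2n}$,
\begin{equation}
|S\cup T|+2|S\cap T|\le\tfrac32(|S|+|T|)=3m+\tfrac32\xi
\le\frac n2+\frac{9\xi^2}{2n}.
\end{equation}
Substitute this into \eqref{eq:absorb} and use $|S\setminus T|\le n$ in the term
containing $\xi^2$. This gives
\begin{equation}\label{eq:ST}
\E|S\setminus T|\le(4w^2+44m)/n .
\end{equation}

Finally, let $V\subseteq[n]$ contain each index independently with probability
$\kappa/2$, and put $Z_V=\prod_{j\in V}Z_j$. By \eqref{eq:deph},
$\Sym(\cD^v_\kappa\rho_i)=\E_VZ_V\sigma Z_V$. For $B=Z_VAZ_V$, the identity
$A^2-B^2=A(A-B)+(A-B)B$ and Cauchy--Schwarz give
$\Delta(\sigma,Z_V\sigma Z_V)\le\norm{A-B}_F$. Conjugation by $Z_V$ multiplies
$\Pi_SA\Pi_T$ by a sign, which is $+1$ unless $V$ meets the symmetric difference
$S\triangle T$. Therefore
\begin{equation}
\E_V\norm{A-B}_F^2\le4\cdot\frac\kappa2\,\E|S\triangle T|
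=4\kappa\,\E|S\setminus T| .
\end{equation}
The lemma follows from convexity, \eqref{eq:ST}, and $176\le14^2$.
\end{proof}

We will also need to dephase different factors by different amounts.

\begin{lemma}[Weighted dephasing]\label{lem:weighted}
Let $\theta_i\in[0,1]$ have sum $\Theta>0$. Let $R=\sum_i\theta_i\rho_i$,
$m=\tr(QR)$, and $w=\norm{QRv}$. If $m\le\Theta/32$, then
\begin{equation}
\Delta\big(\Sym(\rho_i),\,\Sym(\cD^v_{\kappa\theta_i}\rho_i)\big)
\le28\sqrt{\kappa\,(w^2+m)/\Theta}+36/\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ contain each $i$ independently with probability $\theta_i$. The second
state is the average over $G$ of the state in which $\cD^v_\kappa$ is applied to
the $\rho_i$ with $i\in G$. Put $m_G=\sum_{i\in G}\tr(Q\rho_i)$ and
$w_G=\norm{\sum_{i\in G}Q\rho_iv}$. Then $\E m_G=m$. Since
$\norm{Q\rho_iv}^2\le\tr(Q\rho_i)$, we also have $\E w_G^2\le w^2+m$.

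By Chebyshev's inequality, $|G|\ge\Theta/2$ and $m_G\le\Theta/16$ except with
probability $4/\Theta+32/\Theta$. For such $G$, Lemma~\ref{lem:deph} applies to
the factors in $G$. Adjoining the other factors and symmetrizing again cannot
increase the distance, which is thus at most
$14\sqrt{2\kappa(w_G^2+m_G)/\Theta}$. Average over $G$ and apply Jensen's
inequality.
\end{proof}

\section{Linear simulation for all label-invariant problems}

\begin{theorem}\label{thm:main}
For all positive integers $d,D,k$ and all $\epsilon\in(0,1)$, there is a
classical algorithm that makes $\cO(\min\{d,k/\epsilon^2\})$ accesses to
$X\in\bC^{d\times D}$ and outputs a description of a density matrix $\hat\tau$
such that, for every $X$ and every $0\le M\le I$,
\begin{equation}\label{eq:goal}
\E\,\big|\tr(M\hat\tau)-\tr(M\tau_k(X))\big|\le\epsilon .
\end{equation}
The implied constant is absolute. Conversely, if $d$ and $1/\epsilon$ exceed an
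absolute constant, every algorithm satisfying \eqref{eq:goal} makes
$\Omega(\min\{d,k/\epsilon^2\})$ accesses, even for $D=1$.
\end{theorem}

To apply the dephasing inequality, we give each row its own tensor factor. We do
so by the standard device of making the number of copies Poisson distributed,
which turns them into coherent states (compare~\cite{al}). For $\alpha\in\bC^D$,
the coherent state in the bosonic Fock space over $\bC^D$ is
$\ket\alpha=e^{-\norm\alpha^2/2}\bigoplus_{t\ge0}\alpha^{\otimes t}/\sqrt{t!}$.
We use the facts
\begin{equation}
\braket{\alpha|\beta}=e^{-\norm\alpha^2/2-\norm\beta^2/2+\langle\alpha,\beta\rangle},
\qquad
\norm{\proj\alpha-\proj0}\le\norm{\ket\alpha-\ket0}\le\norm\alpha .
\end{equation}
For each $z$, there is a displacement unitary that takes every $\ket\alpha$ to
$\ket{\alpha-z}$ up to a phase.

We need two more lemmas. The first is a standard perturbation bound of
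Davis--Kahan type. All eigenvectors below are unit vectors.

\begin{lemma}\label{lem:pert}
Let $B$ and $E$ be Hermitian of finite rank. Suppose that the top eigenvalue of
$B$ is simple, has eigenvector $u$, and exceeds the rest of the spectrum by $g$.
Then any top eigenvector $v$ of $B+E$, with a suitable phase, satisfies
$\norm{v-u}\le3\norm E/g$.
\end{lemma}

\begin{proof}
With $s^2=1-|\langle u,v\rangle|^2$, we have
$gs^2\le\langle u,Bu\rangle-\langle v,Bv\rangle
\le\langle v,Ev\rangle-\langle u,Eu\rangle\le2s\norm E$.
A suitable phase gives $\norm{v-u}\le\sqrt2\,s$.
\end{proof}

The second lemma reweights a mixture of faint coherent states so that its top
eigenvector overlaps every coherent state in a large ball. The weights are an
exponential tilt, an idea familiar from mean-field theory (see, for
instance,~\cite{eldan}).

\begin{lemma}\label{lem:tilt}
Let $\ell\ge1$, and let $\beta_1,\dots,\beta_n\in\bC^D$ have norm at most $0.01$.
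There are weights $\theta_j\in[e^{-2\ell},1]$ such that the top eigenvector $u$
of $\omega=\sum_j\theta_j\proj{\beta_j}/\sum_j\theta_j$ satisfies
\begin{equation}
|\braket{\alpha|u}|\ge e^{-2\ell}\qquad\text{whenever }\norm\alpha^2\le\ell+1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=10^4\ell$, and let $z\in\bC^D$ be a global maximizer of
\begin{equation}
\Phi(z)=\ln\sum_je^{\mu\re\langle z,\beta_j\rangle}-\frac\mu2\norm z^2 .
\end{equation}
Set $\theta_j=e^{\mu\re\langle z,\beta_j\rangle-\ell}$, and let $\beta$ equal
$\beta_j$ with probability proportional to $\theta_j$. Stationarity gives
$z=\E\beta$. Hence $\norm z\le0.01$ and $\theta_j\in[e^{-2\ell},1]$. For
$\gamma=\beta-z$, the inequality $\Phi(z+y/\mu)\le\Phi(z)$ reads
\begin{equation}\label{eq:subg}
\E e^{\re\langle y,\gamma\rangle}\le e^{\norm y^2/(2\mu)}
\qquad\text{for all }y\in\bC^D .
\end{equation}
Let $\alpha'=\alpha-z$, so that $\norm{\alpha'}^2\le3\ell$, and let
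$\zeta=\langle\alpha',\gamma\rangle$. Use $|\zeta|\le|\re\zeta|+|\im\zeta|$ and
apply \eqref{eq:subg} to the four vectors $y=50(\pm1\pm i)\alpha'$. This gives
$\E e^{50|\zeta|}\le4e^{3/4}$. By Jensen's inequality,
\begin{equation}
\E|e^\zeta-1|\le\E e^{|\zeta|}-1\le(4e^{3/4})^{1/50}-1\le0.05 .
\end{equation}

Displacement takes $\omega$ to $\E\proj\gamma$, and it takes $u$ to a top
eigenvector $u'$ with eigenvalue $\nu\le1$. Since $\norm\gamma\le0.02$,
Lemma~\ref{lem:pert} lets us assume $\norm{u'-\ket0}\le0.06$. Thus
$\chi=e^{-\norm\gamma^2/2}\braket{\gamma|u'}$ satisfies $|\chi|\le1$ and
$|\chi-1|\le0.09$. The eigenvalue equation gives
\begin{equation}
\nu\braket{\alpha'|u'}=\E\big[\braket{\alpha'|\gamma}\braket{\gamma|u'}\big]
=e^{-\norm{\alpha'}^2/2}\,\E[e^\zeta\chi],
\end{equation}
and $|\E[e^\zeta\chi]-1|\le0.05+0.09$. We conclude that
$|\braket{\alpha|u}|=|\braket{\alpha'|u'}|\ge0.86\,e^{-3\ell/2}\ge e^{-2\ell}$.
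\end{proof}

The idea of the simulation is as follows. Once a state $\rho_i$ has been dephased
about $v$, it equals the fixed state $v$ with probability $\braket{v|\rho_i|v}$.
We can therefore substitute $v$ for every row that our samples miss, as long as
row $i$ is missed with at most this probability. The difficulty is that a row of
large norm may have a coherent state orthogonal to $v$. Sampling until no such
row is missed could cost a factor of $\log k$. We avoid that cost by first
dephasing these rows very weakly about auxiliary vectors obtained from
Lemma~\ref{lem:tilt}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil c/\epsilon^2\rceil$ for a sufficiently large absolute constant
$c\ge10^6$, and set
\begin{equation}
\lambda=4k,\qquad N=K\lambda,\qquad\delta=\lambda/d .
\end{equation}
If $d\le2N$, we read every row and output $\tau_k(X)$. Assume from now on that
$d>2N$, so that $\delta<1/(2K)$. Define
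\begin{equation}
\alpha_i=\sqrt\lambda\,X_i,\qquad a_i=\norm{\alpha_i}^2,\qquad
\rho_i=\proj{\alpha_i},\qquad\text{so that }\sum_ia_i=\lambda .
\end{equation}

The product of $d$ Fock spaces over $\bC^D$ is the Fock space over
$\bC^d\otimes\bC^D$. Under this identification, the $t$-particle component of
$\bigotimes_i\ket{\alpha_i}$ is
$(e^{-\lambda}\lambda^t/t!)^{1/2}\ket X^{\otimes t}$. Let $\Lambda$ be the
completely positive, trace-nonincreasing map that measures $t$, keeps the first
$k$ particles if $t\ge k$, and returns zero otherwise. Then
\begin{equation}\label{eq:Lambda}
\Lambda(\Sym(\rho_i))=p_*\,\tau_k(X),\qquad
p_*=\Pr[\mathrm{Poisson}(4k)\ge k]\ge\tfrac12 ,
\end{equation}
where the last bound is Chebyshev's inequality.

We read rows in independent batches. An \emph{$(r,r')$-batch} draws
$\mathrm{Poisson}(r\lambda)$ indices from Sample and
$\mathrm{Poisson}(r'\lambda)$ uniform indices, and it queries all of them. It
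sees each row $i$ independently with probability $1-e^{-ra_i-r'\delta}$. For a
$(K,0)$-batch we call this probability $p_i$. When $a_i>0$, it satisfies
\begin{equation}\label{eq:pi}
(1-p_i)/p_i\le1/(Ka_i).
\end{equation}
We will estimate sums $R$ by weighting each observed term by
$1/p_i$~\cite{ht}. If $v$ is any eigenvector of such an estimate $\widehat R$,
then
\begin{equation}\label{eq:w}
\norm{QRv}=\norm{Q(R-\widehat R)v}\le\norm{R-\widehat R}_F .
\end{equation}

\medskip\noindent\emph{Step 1: Weakly dephasing the heavy rows.}
Query the first $2N$ rows. Fewer than $N$ rows have $a_i>1/K$, so at least $N$ of
those queried have $a_i\le1/K$. Let $L=\lfloor\frac18\ln N\rfloor$. From these
light rows choose disjoint sets $W_1,\dots,W_L$ with
$|W_\ell|=\lfloor2^{-\ell}N\rfloor\ge e^{-2\ell}N$, and call their union $W$. For
$1\le\ell\le L$, let $H_\ell=\{i:\ell\le a_i<\ell+1\}$. The algorithm does not
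know $H_\ell$, but it can recognize a member from its row. Note that
$|H_\ell|\le\lambda$.

Apply Lemma~\ref{lem:tilt} with parameter $\ell$ to the $\alpha_j$ with
$j\in W_\ell$. This gives weights $\theta_j$ of total
$\Theta_\ell\ge e^{-4\ell}N$, a state $\omega_\ell$, and its top eigenvector
$u_\ell$. Give each $i\in H_\ell$ the weight $\theta_i=e^{-6\ell}$. The total
weight of $H_\ell$ is then at most
$e^{-6\ell}\lambda\le e^{-2\ell}\Theta_\ell/K$. Draw one $(K,0)$-batch, shared by
all $\ell$, and define
\begin{equation}
R_\ell=\Theta_\ell\,\omega_\ell+e^{-6\ell}\sum_{i\in H_\ell}\rho_i,\qquad
\widehat R_\ell=\Theta_\ell\,\omega_\ell
+e^{-6\ell}\sum_{i\in H_\ell\ \mathrm{seen}}\rho_i/p_i .
\end{equation}
The algorithm computes a top eigenvector $v_\ell$ of $\widehat R_\ell$.

On $H_\ell$ we have $p_i\ge\frac12$, so
$\norm{\widehat R_\ell/\Theta_\ell-\omega_\ell}\le2e^{-2\ell}/K$ for every outcome
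of the batch. Moreover, $\norm{\omega_\ell-\proj0}\le K^{-1/2}$, so $\omega_\ell$
has gap at least $\frac12$. With suitable phases, Lemma~\ref{lem:pert} gives
$\norm{u_\ell-\ket0}\le3K^{-1/2}$ and $\norm{v_\ell-u_\ell}\le12e^{-2\ell}/K$.
Hence
\begin{equation}\label{eq:vl}
\norm{v_\ell-\ket0}\le4K^{-1/2},\qquad
|\braket{\alpha_i|v_\ell}|\ge\tfrac12e^{-2\ell}\quad\text{for all }i\in H_\ell .
\end{equation}
Define $\rho_i'=\cD^{v_\ell}_{e^{-\ell}\theta_i}(\rho_i)$ for
$i\in W_\ell\cup H_\ell$, and $\rho'_i=\rho_i$ for rows in none of these sets.
From now on, the algorithm can compute $\rho_i'$ whenever it knows row $i$.

To bound the error, apply Lemma~\ref{lem:weighted} with $v=v_\ell$,
$\kappa=e^{-\ell}$, and zero weights outside $W_\ell\cup H_\ell$. For
$j\in W_\ell$ we have $\norm{\ket{\alpha_j}-v_\ell}\le5K^{-1/2}$. Adding the total
weight of $H_\ell$ gives $m\le26\Theta_\ell/K$, so the hypothesis of the lemma
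holds. By \eqref{eq:pi} and \eqref{eq:w},
$\E w^2\le e^{-12\ell}\lambda/K\le\Theta_\ell/K$. The sets $W_\ell\cup H_\ell$ are
disjoint, so we may treat them one after another. Since $e^{4L}\le\sqrt N$,
\begin{equation}\label{eq:err1}
\E\,\Delta\big(\Sym(\rho_i),\Sym(\rho'_i)\big)
\le\sum_{\ell=1}^L\Big(28\sqrt{27e^{-\ell}/K}+36e^{4\ell}/N\Big)=\cO(K^{-1/2}).
\end{equation}

We also record how far the new states are from the vacuum. Let
$\eta_i=1-\braket{0|\rho'_i|0}$. For $i\notin W$ we have $\eta_i\le a_i$, because
either $\rho_i'=\rho_i$ or $a_i\ge1$. For $j\in W_\ell$, the state $\rho'_j$ is a
mixture of $\ket{\alpha_j}$ and its reflection about $v_\ell$. Both lie within
$9K^{-1/2}$ of $\ket0$, so $\eta_j\le81/K$. As $|W|\le N$, we have
\begin{equation}\label{eq:eta}
\sum_i\eta_i\le82\lambda,\qquad\norm{\rho'_i-\proj0}_F^2\le2\eta_i .
\end{equation}

\medskip\noindent\emph{Step 2: Dephasing all rows.}
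Condition on Step 1 and let $R=\sum_i\rho'_i$. Draw a fresh $(K,0)$-batch, and let
$v$ be a top eigenvector of
\begin{equation}
\widehat R=d\proj0+\sum_{i\in W}(\rho'_i-\proj0)
+\sum_{i\notin W\ \mathrm{seen}}\frac{\rho'_i-\proj0}{p_i}.
\end{equation}
This estimate is unbiased, because a row outside $W$ with $a_i=0$ has
$\rho'_i=\proj0$. By \eqref{eq:pi}, \eqref{eq:eta}, and $\eta_i\le a_i$, each row
outside $W$ contributes at most $2/K$ to its variance. Thus
$\E\norm{\widehat R-R}_F^2\le2d/K$. Call the batch \emph{good} if
$\norm{\widehat R-R}_F\le\sqrt d$. This fails with probability at most $2/K$.

For a good batch, \eqref{eq:eta} and Cauchy--Schwarz give
$\norm{\widehat R-d\proj0}\le\sqrt{164\lambda d}+\sqrt d\le14\sqrt{\lambda d}$.
Lemma~\ref{lem:pert} then gives $\norm{v-\ket0}\le42\sqrt\delta\le0.05$. Put
$s_i=1-\braket{v|\rho_i'|v}=\norm{Q\sqrt{\rho'_i}}_F^2$. By the triangle
inequality,
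\begin{equation}\label{eq:si}
\sqrt{s_i}\le\sqrt{\eta_i}+42\sqrt\delta,\qquad\text{and hence}\qquad
\sum_is_i\le4000\lambda\le d/8 .
\end{equation}
Let $\rho_i''=\cD^v_1(\rho'_i)=(1-s_i)\proj v+Q\rho'_iQ$. Applying
Lemma~\ref{lem:deph} and \eqref{eq:w} when the batch is good, we obtain
\begin{equation}\label{eq:err2}
\E\,\Delta\big(\Sym(\rho'_i),\Sym(\rho''_i)\big)
\le14\sqrt{2/K+4000\delta}+2/K=\cO(K^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: Filling in the unseen rows.}
Condition on Steps 1 and 2. Draw a fresh $(10^4,10^4)$-batch, which misses row $i$
with probability $q_i=e^{-10^4(a_i+\delta)}$. Set $\phi_i=\rho_i''$ for $i\in W$.
For $i\notin W$, set
\begin{equation}
\phi_i=\begin{cases}
\proj v&\text{if this batch misses }i,\\
(\rho''_i-q_i\proj v)/(1-q_i)&\text{if it sees $i$ and }q_i\le1-s_i,\\
\rho''_i&\text{if it sees $i$ and }q_i>1-s_i .
\end{cases}
\end{equation}
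These are independent random density matrices, and the algorithm knows all of
them. If $i\in W$ or $q_i\le1-s_i$, then $\E\phi_i=\rho''_i$ exactly. Otherwise,
$\Delta(\E\phi_i,\rho_i'')\le q_i$.

Suppose that the batch of Step 2 was good, and let $i\notin W$. There are three
cases.
\begin{enumerate}
\item If $a_i<1$, then $\eta_i\le1-1/e$, and \eqref{eq:si} gives $s_i\le3/4$.
Therefore $1-s_i\ge e^{-2s_i}\ge e^{-4a_i-7056\delta}\ge q_i$.
\item If $i\in H_\ell$, then
$\rho'_i\ge e^{-7\ell}|\braket{\alpha_i|v_\ell}|^2\proj{v_\ell}$. Both $v$ and
$v_\ell$ are within $0.05$ of $\ket0$, so $|\braket{v|v_\ell}|^2\ge\frac12$. By
\eqref{eq:vl}, $1-s_i\ge\frac18e^{-11\ell}\ge e^{-14a_i}\ge q_i$.
\item If $a_i\ge L+1$, then $q_i\le N^{-2}$. There are at most $\lambda$ such
rows.
\end{enumerate}
Only the third case contributes any error. By independence,
\begin{equation}\label{eq:err3}
\Delta\big(\E\Sym(\phi_i),\Sym(\rho''_i)\big)\le\lambda N^{-2}\le1/K .
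\end{equation}

\medskip\noindent\emph{Step 4: The output.}
Let $Y=\Lambda(\Sym(\phi_i))/p_*$, a positive operator of trace at most $2$.
Perform Step 3 independently $K$ times, and let $\overline Y$ be the average of
the resulting operators. Fix $0\le M\le I$. Conditional on Steps 1 and 2, the
variance of $\tr(M\overline Y)$ is at most $1/K$. By \eqref{eq:Lambda}, its
conditional mean differs from $\tr(M\tau_k(X))$ by at most
$2\Delta(\E\Sym(\phi_i),\Sym(\rho_i))$. Combining \eqref{eq:err1},
\eqref{eq:err2}, and \eqref{eq:err3} with the probability of a bad batch gives
\begin{equation}\label{eq:final}
\E\,\big|\tr(M\overline Y)-\tr(M\tau_k(X))\big|=\cO(K^{-1/2}).
\end{equation}
Output $\hat\tau=\overline Y/\tr\overline Y$, or any state if $\overline Y=0$.
Then $\norm{\hat\tau-\overline Y}_1=|1-\tr\overline Y|$, which has expectation
$\cO(K^{-1/2})$ by \eqref{eq:final} with $M=I$.

The total number of indices drawn in all batches is Poisson with mean
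$(2+2\cdot10^4)N$. If it exceeds twice its mean, we stop and output any state.
This has probability at most $1/N$. The algorithm thus makes
$\cO(N)=\cO(k/\epsilon^2)$ accesses in the worst case. Its error is
$\cO(K^{-1/2})$ with a constant independent of $c$, so \eqref{eq:goal} holds once
$c$ is large enough.

\medskip\noindent\emph{The lower bound.}
In Proposition~\ref{prop:toy}, take
$t=\lceil\max\{\sqrt d,\,12\epsilon d/(c_0\sqrt k)\}\rceil$. When $d$ and
$1/\epsilon$ are large enough, we have $t\le d/8$, and the test $M$ of that
proposition has a gap of at least $12\epsilon$. This test has the same acceptance
probability on $\tau_k(x)$ as on $\ket x^{\otimes k}$. By \eqref{eq:goal} and
Markov's inequality, thresholding $\tr(M\hat\tau)$ solves the minus sign counting
problem with probability at least $5/6$. This requires
$\Omega(d^2/t^2)=\Omega(\min\{d,k/\epsilon^2\})$ accesses.
\end{proof}

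We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:problems}
Fix constants $C$ and $\epsilon>0$. Suppose that a quantum algorithm solves a
label-invariant problem with probability at least $p$, using at most $k$ copies
of each of $\ket{x_1},\dots,\ket{x_C}$. Then a classical algorithm solves it with
probability at least $p-\epsilon$, using $\cO(k)$ SQ accesses to $x_1,\dots,x_C$.
\end{theorem}

\begin{proof}
Let $X$ have columns $x_j/\sqrt C$. One access to $X$ costs at most $C$ SQ
accesses. Take $k'=2Ck+\lceil8C^2/\epsilon\rceil$ copies of $\ket X$ and measure
their column registers. By Chebyshev's inequality and a union bound, this yields
at least $k$ copies of every $\ket{x_j}$, except with probability $\epsilon/2$.
The probability of this event does not depend on the input. Running the quantum
algorithm afterwards defines a POVM on $\ket X^{\otimes k'}$ that succeeds with
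probability at least $p-\epsilon/2$. By label invariance, the same guarantee holds
on $\tau_{k'}(X)$.

The classical algorithm runs Theorem~\ref{thm:main} with parameters $k'$ and
$\epsilon/2$, and samples an outcome of this POVM on $\hat\tau$. To finish, apply
\eqref{eq:goal} with $M$ the POVM element of the set of correct answers.
\end{proof}

In particular, every SQ lower bound for a label-invariant problem is also a lower
bound on copies, valid against collective measurements, with only a constant
factor lost.

\section{Comments on quantum examples}

For one common kind of input, the simulation does not even need to choose its
queries. A quantum example of $f:[d]\to[D]$ is the state
$d^{-1/2}\sum_i\ket i\ket{f(i)}$. A classical example is a pair $(i,f(i))$ with $i$
uniform.

\begin{proposition}
For each $\epsilon>0$ there is a constant $c_\epsilon>0$ with the following
property. Suppose that the promise and the correct answers of a problem depend
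only on the histogram of the values of $f$. If $k\le c_\epsilon d$ quantum examples
solve the problem with probability $p$, then $\cO_\epsilon(k)$ classical examples
solve it with probability $p-\epsilon$, regardless of $D$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} with error $\epsilon/2$ to the rows
$X_i=d^{-1/2}\ket{f(i)}$. Sample is uniform, so each batch consists of classical
examples. The first $2N$ rows in Step 1 can be replaced by any $2N$ distinct rows
chosen before the batches. Choose $c_\epsilon$ so that $d\ge4N$. Collecting these
rows then takes at most $4N$ examples in expectation, and at most $8N/\epsilon$
examples except with probability $\epsilon/2$.
\end{proof}

Measuring a quantum example produces a classical one. In this range, therefore,
the two kinds of example are equivalent up to a constant factor for every
histogram problem, including entropy estimation and identity testing. This
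contrasts with the large advantages of quantum examples for properties such as
monotonicity, which refer to the structure of the domain~\cite{cns}.

\section{Discussion}

On label-invariant problems, the two input models of~\cite{chm} are strictly
ordered. SQ access is never worse by more than a constant factor, by
Theorem~\ref{thm:problems}, and real vector search shows that it can be
exponentially better. For a data matrix whose rows have no meaningful order, $k$
copies of its amplitude encoding are worth no more than $\cO(k)$ of its rows.

None of the three main hypotheses can simply be dropped. Without label
invariance, Forrelation gives copies an exponential advantage. With quantum
queries in place of copies, Grover search gives a quadratic advantage. Without the
Query operation, the minus sign counting problem cannot be solved at all. The last
observation applies to the sample-only oracle suggested in~\cite{chm}.

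Our simulation makes no claim about running time, so it leaves room for
computational advantages. It also counts a whole row as one access, which matters
when $D$ is large. Two extensions remain open. The first is to find the optimal
cost in individual entries when both the rows and the columns of a matrix may be
relabeled. The second is to treat algorithms that output an index or a state
$\ket y$ which is permuted along with the input. A linear simulation there would
carry the present conclusion over to dequantization with SQ outputs.

\end{document}
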